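# ON THE NUMBER OF ITERATIONS OF FINITELY CONVERGENT PERTURBED SUBGRADIENT PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Slater condition, the subgradient projection method solves a convex inequality $g(x)\le0$ in finitely many steps if step $k$ is applied to $g+\varepsilon_k$, where $\varepsilon_k$ decreases slowly to zero. We estimate the worst-case number of steps when $g$ is 1-Lipschitz and takes a value at most $-r$ within unit distance of the starting point. No decreasing null sequence fixed in advance gives a bound polynomial in $1/r$. For the unrelaxed method this is so already in $\mathbb R^3$. For that method in unrestricted dimension, $\varepsilon_k=(k+1)^{-\nu}$ requires $\exp(\Theta(r^{-1/\nu}))$ steps, and the best bound that such a sequence can give for all small $r$ is $\exp((\ln\frac1r)^{2+o(1)})$.

## 1. Introduction

A Convex Feasibility Problem given by finitely many inequalities can be written, after taking their maximum, as

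$$g(x)\le0, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R$ is convex. Let $C(g)$ be its solution set. An iteration $x^{k+1}=F(g,x^k)$ usually reaches $C(g)$ only in the limit. Iusem and Moledo [10] studied the diagonal perturbation $x^{k+1}=F(g+\varepsilon_k,x^k)$ of operators with two properties:

(a) $\|F(g,x)-y\|\le\|x-y\|$ for all $y\in C(g)$.

(b) $\operatorname{dist}(F(g,x),C(g))\le\sigma(g)\operatorname{dist}(x,C(g))$, with $\sigma(g)<1$.

For strictly feasible problems they proved finite convergence when $\sigma$ satisfies a regularity condition and $\varepsilon_k$ decreases slowly enough. All the sequences admitted by their theorems are nonsummable, and their examples are $1/k$ and $1/\sqrt{k+1}$.

The main instance of this procedure is the perturbed subgradient projection method

$$x^{k+1}=x^k-\alpha_k\,\frac{g(x^k)+\varepsilon_k}{\|t^k\|^2}\,t^k,\qquad t^k\in\partial g(x^k), \tag{2}$$

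which stops at the first $k$ with $g(x^k)\le0$. We call it *unrelaxed* if $\alpha_k\equiv1$. For one inequality, the methods of [4], [5], [9] reduce to (2), and the circumcenter method of [3] reduces to its unrelaxed form. Lower bounds for (2) therefore apply to all of them. A related perturbation appears in [6].

Kolobov, Reich and Zalas [11], [12] extended the finite convergence theory to very general controls, and to sequences that decrease more slowly than every geometric one. These theorems say that the method stops. We ask how soon.

Say that $(g,x^0)$ has *margin* $r$ if $g$ is 1-Lipschitz and $g(z)\le-r$ for some $z$ with $\|x^0-z\|\le1$. Let $T_n(r)$ be the supremum of the stopping index of (2) over such problems in $\mathbb R^n$ and over the choices of subgradients. Put $T(r)=\sup_nT_n(r)$.

If $r$ is known, the unrelaxed method with $\varepsilon_k\equiv r$ stops within $r^{-2}$ steps, since each step lowers $\|x^k-z\|^2$ by at least $r^2$. To dispense with this knowledge one uses a *schedule*, that is, a fixed nonincreasing sequence of positive numbers $\{\varepsilon_k\}_{k\ge0}$ tending to zero. We show that the cost of doing so is governed by the product

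$$P(r)=\prod_{k\ge0}\max\{1,\varepsilon_k/r\}.$$

For the unrelaxed method we prove the following, as $r\to0$.

1) Every schedule has $T(r)\ge P(16r)$. If $\ln(1/\varepsilon_k)$ grows more slowly than every power of $k$, then also $T(r)\le P(r/7)^{1+o(1)}$. The two schedules suggested in [10] thus have worst cases $\exp(\Theta(r^{-1}))$ and $\exp(\Theta(r^{-2}))$.

2) For every schedule, $T_3(r)$ grows faster than every power of $1/r$, and $\ln T_3(r)/\ln^2(1/r)$ is unbounded.

3) An explicit schedule has $\ln T(r)\le(\ln\frac1r)^{2+o(1)}$, so the exponent 2 is optimal.

In unrestricted dimension the lower bounds hold, with other constants, for adaptively chosen $\alpha_k\in[\eta,2]$, where $\eta>0$. They then cover every operator that uses one value and one subgradient of $g$ and satisfies (a) and (b) on halfspaces with a common rate. For these operators, no schedule can improve the finite convergence of [10] to a polynomial bound.

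The loss occurs while the perturbed inequality is inconsistent, a stage which finite convergence proofs discard. Erratic behavior at this stage is mentioned as a possibility in [3], and instability of Polyak's step with an unattainable target is studied in [14]. We show that this stage can carry the iterates extremely far away while the residual $g(x^k)$ stays equal to $r$. At that distance the margin no longer rules out a very narrow valley.

Narrow valleys are a classical obstacle for relaxation methods. Goffin [7] showed that such methods are not polynomial in the bit length of the data, which is compatible with bounds polynomial in $1/r$. One version of our valley uses the device of Nemirovsky and Yudin [13] of revealing one coordinate per step. We know of no earlier lower bound for (2) that is superpolynomial in $1/r$ for a finitely convergent schedule.

Another way to obtain finite convergence lengthens the step by a prescribed distance [2], [15], which amounts to replacing $\varepsilon_k$ by $\varepsilon_k\|t^k\|$ in (2). See [1] for a related method of perceptron type. The two kinds of perturbation are treated by a single theorem in [11]. Our results separate them: with $\varepsilon_k=1/\sqrt{k+1}$, the second kind needs only $O(r^{-2}\ln^2(1/r))$ steps.

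## 2. Complexity Results

Fix a schedule and $\eta\in(0,1]$. A *relaxation rule* chooses $\alpha_k\in[\eta,2]$ as a function of the data $(x^j,g(x^j),t^j)_{j\le k}$. Throughout we assume

$$0<r\le\min\{\varepsilon_0,\ 1/(64\varepsilon_0)\}, \tag{3}$$

which implies $r\le1/8$. Asymptotic statements refer to $r\to0$. On a problem with margin $r$, subgradients at infeasible points are nonzero, so (2) is well defined.

**Lemma 1:** Suppose that, when $g(x)>0$, the point $F(g,x)$ is determined by $x$, $g(x)$ and one subgradient $t\in\partial g(x)$. Suppose that (a) and (b) hold for all nonconstant affine $g$, in all dimensions, with the same $\sigma\in(0,1)$. Then the diagonal perturbation of $F$ has the form (2), for a relaxation rule with $\eta=1-\sigma$.

**Proof:** We may replace $g$ by its linearization at $x$, whose feasible set is a halfspace $H$. For $w=F(g,x)-x$, condition (a) says that $2\langle w,y-x\rangle\ge\|w\|^2$ for all $y\in H$. Since $\langle w,\cdot\rangle$ is bounded below on $H$, we have $w=-\alpha g(x)t/\|t\|^2$ with $\alpha\ge0$. Taking $y$ on the boundary of $H$ gives $2\alpha\ge\alpha^2$, and (b) gives $1-\alpha\le\sigma$. ∎

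Our examples have two stages, and the following definition describes the first. A *path* in a subspace $E\subset\mathbb R^n$ consists of points $y^0,\dots,y^K\in E$ with $\|y^0\|=1$, and affine functions $h_0,\dots,h_{K-1}$ whose gradients $t^k\in E$ satisfy $0<\|t^k\|\le1$. For $0\le k<K$ we require

$$h_k(0)\le-r,\qquad h_k(y^k)=r,\qquad h_k(y^i)<r\quad(0\le i\le K,\ i\ne k), \tag{4}$$

$$y^{k+1}=y^k-\alpha_k\frac{r+\varepsilon_k}{\|t^k\|^2}\,t^k. \tag{5}$$

Here $\alpha_k$ is the value of the relaxation rule on the data $(y^j,r,t^j)_{j\le k}$. We allow $K=0$.

The second stage turns distance into time.

**Lemma 2:** Given a path in $E\subset\mathbb R^n$, let $D=\max_k\|y^k\|$, and let $N\le4D^2$ be a positive integer. Assume that either

(i) $\dim E^\perp\ge N$, or

(ii) the method is unrelaxed and $\dim E^\perp\ge1$.

Then $T_n(r)\ge N$.

**Proof:** Truncate the path so that $\|y^K\|=D>\|y^k\|$ for $k<K$. Put

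$$v=y^K/D,\qquad\theta=2r/D,\qquad\beta=\sqrt{1-\theta^2},\qquad p(x)=\theta\langle v,x\rangle-r.$$

In case (i), let $W$ consist of $N$ orthonormal vectors of $E^\perp$. In case (ii), let it consist of two opposite unit vectors of $E^\perp$. Define

$$g(x)=\max\Big\{h_0(x),\dots,h_{K-1}(x),\ p(x)+\beta\max_{e\in W}\langle e,x\rangle\Big\}. \tag{6}$$

This function is 1-Lipschitz and $g(0)=-r$, so $(g,y^0)$ has margin $r$. For $k<K$ we have $p(y^k)<r$, so by (4) the only active piece at $y^k$ is $h_k$. By (5), the method started at $y^0$ follows the path up to $x^K=y^K$.

Consider a point $x=\tau y^K+w$ with $w\in E^\perp$. Then $p(x)=(2\tau-1)r$. If $0<p(x)\le r$, then $\tau\in(\frac12,1]$, and (4) gives

$$h_j(x)=(1-\tau)h_j(0)+\tau h_j(y^K)<p(x)\qquad(j<K). \tag{7}$$

Write $p_k=p(x^k)$, so that $p_K=r$, and set $\varepsilon_{-1}=\varepsilon_0$. We follow the method inductively for $K\le k<K+N$, as long as $p_k>0$. At each such step we use $t^k=\theta v+\beta e$, where $e\in W$ maximizes $\langle e,x^k\rangle$. This maximum is nonnegative in both cases below, so $t^k$ is a subgradient by (7). The next iterate stays in $\mathbb Rv+E^\perp$, and

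$$p_{k+1}=p_k-\alpha_k\theta^2\,(g(x^k)+\varepsilon_k).$$

In case (i), exactly $k-K$ of the $N$ numbers $\langle e,x^k\rangle$ are negative and the others vanish, because each step makes one vanishing coordinate negative. Hence $g(x^k)=p_k$.

In case (ii), the last two pieces of (6) have sum $2p$. Both equal $p_K$ at $x^K$. For $k>K$, the piece used at step $k-1$ equals $-\varepsilon_{k-1}$ at $x^k$, so $g(x^k)=2p_k+\varepsilon_{k-1}$.

In both cases $g(x^k)\ge p_k>0$ and

$$p_k>p_{k+1}\ge p_k-2\theta^2(p_k+\varepsilon_{k-1}). \tag{8}$$

By (3), the decrement is at most $4\theta^2\varepsilon_0\le r/(4D^2)$. Thus $p_{K+j}\ge r(1-j/(4D^2))>0$ for $j<N$, and the stopping index is at least $K+N$. ∎

**Corollary 1.** If $\limsup_k\varepsilon_k^{1/k}<1$, then for every relaxation rule $T(r)=\infty$ for all small $r$. For the unrelaxed method the same holds for $T_3(r)$.

**Proof:** Use the construction above with $K=0$, with $E$ a line and with $N$ arbitrary. The hypothesis $N\le4D^2$ was not needed for (8). With $\mu=1-8r^2$, (8) gives inductively

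$$\mu^{-k}p_k\ge r-8r^2\sum_{j\ge0}\mu^{-j-1}\varepsilon_{j-1}.$$

The series stays bounded as $r\to0$. So the right side is positive for small $r$, independently of $N$. ∎

We now construct paths that go far. In the first, each step is orthogonal to all the others except its two neighbors.

**Theorem 1.** For every schedule and every relaxation rule, if (3) holds then

$$T(r)\ge P(16r/\eta^2).$$

**Proof:** Let $K$ be the number of indices with $\varepsilon_k>16r/\eta^2$. Let $N=\lceil P(16r/\eta^2)\rceil$ and $n=K+1+N$. For $0\le k<K$ put $c_k=\frac12\sqrt{r/\varepsilon_k}\le\frac18$. Choose unit vectors $u^{-1},u^0,\dots,u^{K-1}\in\mathbb R^n$ with

$$\langle u^{k-1},u^k\rangle=-c_k,\qquad\langle u^j,u^k\rangle=0\quad(|j-k|\ge2).$$

They exist because the prescribed Gram matrix is strictly diagonally dominant. Let $E$ be their span.

Start with $\ell_{-1}=1$ and $y^0=u^{-1}$. For $k=0,\dots,K-1$ define successively

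$$t^k=-\frac{2r}{c_k\ell_{k-1}}u^k,\qquad \ell_k=\alpha_k\frac{r+\varepsilon_k}{2r}\,c_k\ell_{k-1},\qquad y^{k+1}=y^k+\ell_ku^k.$$

The vector $t^k$ is fixed before the rule supplies $\alpha_k$, so the recursion is well defined, and (5) holds. Since $\eta\le\alpha_k\le2$ and $r\le\varepsilon_k$,

$$\frac{\ell_k}{\ell_{k-1}}\ge\frac\eta4\sqrt{\frac{\varepsilon_k}r}>1,\qquad c_k\ell_k\le\frac{\ell_{k-1}}2. \tag{9}$$

In particular $\|t^k\|\le4\sqrt{r\varepsilon_k}\le1$.

Put $h_k(x)=\langle t^k,x\rangle-r$. From $y^i=\sum_{j=-1}^{i-1}\ell_ju^j$ we obtain

$$\langle u^k,y^i\rangle=\begin{cases}0&i<k,\\-c_k\ell_{k-1}&i=k,\\-c_k\ell_{k-1}+\ell_k&i=k+1,\\-c_k\ell_{k-1}+\ell_k-c_{k+1}\ell_{k+1}&i\ge k+2.\end{cases}$$

By (9), the minimum over $i$ is attained only at $i=k$, where $h_k(y^k)=r$. This proves (4).

Finally, $\|y^K\|\ge\langle u^{K-1},y^K\rangle\ge\frac78\ell_{K-1}$, and $\ell_{K-1}^2\ge P(16r/\eta^2)$ by (9). Hence $4\|y^K\|^2\ge3P(16r/\eta^2)\ge N$, and Lemma 2(i) applies. ∎

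A shorter path fits in a plane. It bounces between two directions that are almost perpendicular.

**Theorem 2.** Let $S_k=\sum_{j<k}1/\varepsilon_j$. If the method is unrelaxed, (3) holds, $K\ge1$ and $144\,rS_K\le1$, then

$$T_3(r)\ge\prod_{k=1}^K\frac1{16\,rS_k}\ge9^K.$$

**Proof:** Put $a_k=2\sqrt{rS_k}$, so that $0=a_0<a_1<\dots<a_K\le\frac16$. Let $\rho_0=1$ and, for $k<K$,

$$\rho_{k+1}=\rho_k\frac{1+a_ka_{k+1}}{2a_{k+1}},\qquad\ell_k=\rho_k\frac{1-a_ka_{k+1}}{2a_{k+1}}.$$

Then $\rho_{k+1}\ge3\rho_k$ and $\ell_k\ge\rho_k$. In a coordinate plane $E\subset\mathbb R^3$ define

$$\begin{aligned}y^k&=\rho_k(1,a_k),&u^k&=(-a_{k+1},1)&&(k\text{ even}),\\y^k&=\rho_k(a_k,1),&u^k&=(1,-a_{k+1})&&(k\text{ odd}),\end{aligned}$$

with $k\le K$ for $y^k$ and $k<K$ for $u^k$. Substitution gives $y^{k+1}-y^k=\ell_ku^k$. So (5) holds with $\alpha_k=1$ if we take

$$t^k=-\frac{r+\varepsilon_k}{\ell_k\|u^k\|^2}\,u^k,\qquad h_k(x)=r+\langle t^k,x-y^k\rangle.$$

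By (3), $\ell_k\ge\ell_0=\rho_1=\frac14\sqrt{\varepsilon_0/r}\ge2\varepsilon_0$. Hence $\|t^k\|\le1$.

To check (4), note that

$$\langle u^k,y^i\rangle=\begin{cases}\rho_i(a_i-a_{k+1})&i-k\text{ even},\\\rho_i(1-a_ia_{k+1})&i-k\text{ odd}.\end{cases} \tag{10}$$

Using $\rho_k/\ell_k\ge2a_{k+1}$ and $\|u^k\|^2\le2$, we get

$$\langle t^k,y^k\rangle\ge\varepsilon_ka_{k+1}(a_{k+1}-a_k)\ge\frac{\varepsilon_k}2(a_{k+1}^2-a_k^2)=2r.$$

Thus $h_k(0)\le-r$.

It remains to show that $\langle u^k,y^i\rangle>\langle u^k,y^k\rangle$ for $i\ne k$. By (10), the right side is negative, and the left side is positive unless $i=k-j$ with $j\ge2$ even. In that case we use the fact that the increments $a_{k+1}^2-a_k^2=4r/\varepsilon_k$ are nondecreasing:

$$a_{k+1}-a_i\le\frac{(j+1)(a_{k+1}^2-a_k^2)}{a_{k+1}}\le2(j+1)(a_{k+1}-a_k)<3^j(a_{k+1}-a_k).$$

Since $\rho_k\ge3^j\rho_i$, this gives $\rho_i(a_{k+1}-a_i)<\rho_k(a_{k+1}-a_k)$, as required.

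We have obtained a path with $D^2\ge\rho_K^2\ge\prod_{k=1}^K(2a_k)^{-2}$. Apply Lemma 2(ii) with $N=\lceil D^2\rceil$. ∎

The function in Theorem 2 is a maximum of $K+2$ affine functions. For example, take $\varepsilon_k=1/(k+1)$, $r=10^{-5}$ and $K=36$. We obtain 38 linear inequalities in three variables on which the method, always using a most violated row, needs at least $12500^{36}/(36!\,37!)>10^{62}$ steps. With $r$ known, $10^{10}$ steps would suffice.

This example does not depend on a bad choice of subgradients. Among the iterates counted in Lemma 2(ii), two pieces are active only at $x^K$. Lower the unused one by a small constant. By continuity, the same pieces are used and these iterates remain infeasible, and now $g$ is differentiable at each of them.

The example also meets the regularity condition on the rate in [10]. Since $g$ is polyhedral, Hoffman's bound [8] gives a constant $H>1$ such that $\operatorname{dist}(x,C(g+\varepsilon))\le H\max\{0,g(x)+\varepsilon\}$ for all $x$ and all $\varepsilon\in[0,r]$. So the unrelaxed operator satisfies (a) and (b) for all these $g+\varepsilon$, with the single rate $(1-H^{-2})^{1/2}$.

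We turn to upper bounds. One step can multiply the distance to $z$ by about $\varepsilon_k/r$. The next lemma shows that only the square root of this factor, as in (9), can be sustained.

**Lemma 3:** Let the method be unrelaxed, let $(g,x^0)$ have margin $r$, and let $K$ be the number of indices with $\varepsilon_k>r$. If $x^0,\dots,x^K$ are infeasible, then

$$\|x^K-z\|^2\le R^2:=(\varepsilon_0/r)^2P(r/7).$$

**Proof:** Take $z=0$ and write

$$g_k=g(x^k),\qquad\delta^k=x^{k+1}-x^k,\qquad s_k=\max\{1,\varepsilon_k/r\},\qquad A_k=s_0+\sum_{j<k}\|\delta^j\|^2.$$

Since $t^k=-(g_k+\varepsilon_k)\delta^k/\|\delta^k\|^2$, the subgradient inequality reads

$$\langle\delta^k,x^k-y\rangle\le\frac{g(y)-g_k}{g_k+\varepsilon_k}\,\|\delta^k\|^2\qquad(y\in\mathbb R^n). \tag{11}$$

For $y=0$ it gives

$$\|\delta^k\|^2\le-\lambda_k\langle\delta^k,x^k\rangle,\qquad\text{where }\lambda_k=\frac{g_k+\varepsilon_k}{g_k+r}\le s_k. \tag{12}$$

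Thus $\langle\delta^k,x^k\rangle\le0$, and $\|x^k\|^2\le A_k$ by induction. Also $\|\delta^k\|\le\lambda_k\|x^k\|$, so

$$A_{k+1}\le(1+\lambda_k^2)A_k\le2s_k^2A_k. \tag{13}$$

We improve (13) when $g_{k+1}\le\varepsilon_k$. For $j<k$, apply (11) at index $j$ with $y=x^{k+1}$. The fraction is at most 1, because $\varepsilon_k\le\varepsilon_j$. Hence

$$-\langle\delta^j,\delta^k\rangle\le\|\delta^j\|^2+\langle\delta^j,x^k-x^j\rangle.$$

Sum over $j<k$, using the identity $2\sum_{j<k}\langle\delta^j,x^k-x^j\rangle=\|x^k-x^0\|^2+\sum_{j<k}\|\delta^j\|^2$ and the bound $\|x^k-x^0\|^2\le2A_k+2$. The result is

$$-\langle x^k-x^0,\delta^k\rangle\le\tfrac32(A_k-s_0)+A_k+1\le\tfrac52A_k.$$

Now (12) and $\|x^0\|\le1$ give

$$\|\delta^k\|^2\le\tfrac52s_kA_k+s_k\|\delta^k\|\le\tfrac52s_kA_k+\tfrac12s_k^2+\tfrac12\|\delta^k\|^2.$$

Since $s_k\le A_k$, we conclude that $\|\delta^k\|^2\le6s_kA_k$, and so $A_{k+1}\le7s_kA_k$.

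Put $B_k=s_kA_k$ and let $k<K$. If $g_{k+1}\le\varepsilon_k$, the last estimate gives $B_{k+1}\le7s_kB_k$. If $k=K-1$, the same inequality follows from (13), since $s_K=1$. In the remaining case, $k\le K-2$ and $g_{k+1}>\varepsilon_k\ge\varepsilon_{k+1}$. Then $\lambda_{k+1}\le2$, and two applications of (13) give

$$B_{k+2}\le s_{k+1}\cdot5\cdot2s_k^2A_k\le(7s_k)(7s_{k+1})B_k.$$

Advancing from $0$ to $K$ by one or two indices at a time, we obtain

$$\|x^K\|^2\le B_K\le s_0^2\prod_{k<K}7s_k\le R^2.\qquad∎$$

From index $K$ on, we use the argument of [10] with explicit constants.

**Theorem 3.** Let the method be unrelaxed, let (3) hold, and put $Q=\varepsilon_0^2r^{-4}P(r/7)$. Then $T(r)\le N$ for every positive integer $N$ such that

$$N\ge Q\big(1+\ln(Q/\varepsilon_N^2)\big). \tag{14}$$

**Proof:** Keep the notation of Lemma 3. Then $Q=R^2/r^2$ and $N\ge Q\ge7^K>K$. Suppose that $x^0,\dots,x^N$ are infeasible.

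For $k\ge K$, the sets $C_k=C(g+\varepsilon_k)$ are nested increasingly and contain $0$. Let $d_k=\operatorname{dist}(x^k,C_k)$. For $K\le k<N$, the point $x^{k+1}$ is the projection of $x^k$ onto a halfspace containing $C_k$, and $\|\delta^k\|\ge g_k+\varepsilon_k$. Hence $\|x^{k+1}\|\le\|x^k\|\le R$ and

$$d_{k+1}^2\le d_k^2-(g_k+\varepsilon_k)^2.$$

Here $\lambda_k\le1$, and $(1-\lambda_k)x^k\in C_k$ by convexity. So $d_k\le\lambda_kR\le(g_k+\varepsilon_k)R/r$, and therefore $d_{k+1}^2\le(1-1/Q)d_k^2$. As $g$ is 1-Lipschitz and $g_N>0$,

$$\varepsilon_N^2<d_N^2\le R^2e^{-(N-K)/Q}\le Qe^{1-N/Q}.$$

This contradicts (14). ∎

**Corollary 2.** Let the method be unrelaxed. If $\ln(1/\varepsilon_k)=O(k^\gamma)$ for every $\gamma>0$, then

$$P(16r)\le T(r)\le P(r/7)^{1+o(1)}.$$

For $\varepsilon_k=(k+1)^{-\nu}$ with $\nu>0$, we have $\ln T(r)=\Theta(r^{-1/\nu})$ and $\ln T_3(r)=\Omega(r^{-1/(\nu+1)})$.

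**Proof:** The lower bound is Theorem 1. Since $P(r)\ge(\varepsilon_K/r)^K$ for each fixed $K$, the product $P(r)$ grows faster than every power of $1/r$. Thus $Q=P(r/7)^{1+o(1)}$. For each $\gamma>0$, the integer $N=\lceil Q^{1+\gamma}\rceil$ satisfies (14) when $r$ is small, which gives the upper bound.

For $\varepsilon_k=(k+1)^{-\nu}$, Stirling's formula gives $\ln P(r)\sim\nu r^{-1/\nu}$. Also $S_K\le K^{\nu+1}$, so Theorem 2 applies with $K=\lfloor(144r)^{-1/(\nu+1)}\rfloor$. ∎

The next statement covers every schedule admitted by the theorems of [10].

**Corollary 3.** If $\sum_k\varepsilon_k=\infty$, then for every relaxation rule

$$\limsup_{r\to0}\ r\ln^2(1/r)\,\ln T(r)=\infty.$$

**Proof:** Termwise integration gives $\int_0^{\varepsilon_0}\ln P(r)\,dr=\sum_k\varepsilon_k=\infty$. If the upper limit were finite, Theorem 1 would give $\ln P(r)=O(1/(r\ln^2(1/r)))$, which is integrable at $0$. ∎

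Slow schedules make $P$ large, and geometric ones are excluded by Corollary 1. The last theorem identifies the best compromise.

**Theorem 4.** (i) For every schedule and every relaxation rule,

$$\lim_{r\to0}\frac{\ln T(r)}{\ln(1/r)}=\infty,\qquad\limsup_{r\to0}\frac{\ln T(r)}{\ln^2(1/r)}=\infty.$$

For the unrelaxed method, both statements hold with $T_3$ in place of $T$.

(ii) Let $\phi(x)=x^{1-1/\ln\ln x}$ and $\varepsilon_k=e^{-\phi(k+16)}$. Then the unrelaxed method satisfies $\ln T(r)\le(\ln\frac1r)^{2+o(1)}$.

**Proof:** (i) By Theorem 1, for every $K\ge1$,

$$T(r)\ge\Big(\frac{\eta^2\varepsilon_K}{144\,Kr}\Big)^K. \tag{15}$$

In the unrelaxed case, (15) also holds for $T_3$ with $\eta=1$. If $144Kr\le\varepsilon_K$, this follows from Theorem 2 and $S_K\le K/\varepsilon_K$. Otherwise it follows from $T_3(r)\ge1$.

Fixing $K$ in (15) shows that the lower limit of the first quotient is at least $K$, and $K$ is arbitrary.

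For the second quotient, Corollary 1 lets us assume that $\limsup_k\varepsilon_k^{1/k}=1$. Given $\gamma>0$, there are then infinitely many $K$ with $\varepsilon_K\ge e^{-\gamma K}$. For these take $r=e^{-2\gamma K}$. By (15),

$$\ln T(r)\ge\gamma K^2-O(K\ln K)=\Big(\frac1{4\gamma}-o(1)\Big)\ln^2(1/r),$$

and likewise for $T_3$ in the unrelaxed case. Let $\gamma\to0$.

(ii) On $[16,\infty)$ the function $\phi$ is increasing and greater than 1, and $\phi(x)=x^{1-o(1)}$ as $x\to\infty$. Let $L=\ln(1/r)$. The product $P(r/7)$ has $L^{1+o(1)}$ factors different from 1, each at most $7/r$. Hence $\kappa:=\ln Q\le L^{2+o(1)}$, and $\kappa\to\infty$.

Take $N=\lceil\exp(\kappa\ln^2\kappa)\rceil$. Then

$$\ln\frac N{\phi(N+16)}\sim\frac{\ln N}{\ln\ln N}\sim\kappa\ln\kappa.$$

So for small $r$,

$$N\ge Q^2\phi(N+16)\ge Q\big(1+\kappa+2\phi(N+16)\big),$$

which is (14). Thus $\ln T(r)\le\ln N\le L^{2+o(1)}$. ∎

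The lower bounds use very short subgradients at infeasible points, and iterates that are free to move far away. They do not apply to variants that project onto a known bounded set. Nor do they apply when $\varepsilon_k$ is replaced by $\varepsilon_k\|t^k\|$, as in [2], [15]. For that variant, with $\alpha_k=1$, the usual expansion of the square gives

$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-2r\varepsilon_k+\varepsilon_k^2.$$

If $\varepsilon_k=1/\sqrt{k+1}$ and $N$ steps are taken, then $2r\sqrt N\le2+\ln N$, so $N=O(r^{-2}\ln^2(1/r))$. By Corollary 2, the same schedule in the unrelaxed method (2) has worst case $\exp(\Theta(r^{-2}))$.
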